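# The Price of Masking: Partial Order Lower Bounds for Hollow and Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models, hollow Transformers and blind-spot denoisers make many predictions in one forward pass, and use masks to keep each prediction from seeing its target. Any network whose $m$ outputs ignore the forbidden inputs can be turned into a masked network by making $m$ copies of it. It has been open whether a better mask can avoid this factor. We prove that it cannot. For every family of $m$ distinct, pairwise intersecting contexts, the worst-case ratio of masked to unrestricted ReLU size is exactly $m$. For leave-one-out prediction on $n$ positions, we give an explicit map that needs only $O(n\log n)$ neurons without a mask and exactly $n(n-1)$ with one, at any depth. The gap persists on average: for a related map on integer inputs, masked ReLU networks of depth $L$ need $\Omega(n^2/(L\log n))$ neurons to beat random guessing by a constant. Finally, masked Transformers with arbitrarily large feed-forward maps need tokens $\times$ depth $\times$ width at least $n(n-1)/4$ to reproduce a certain three-layer Transformer of width three. The proofs use the partial order of information flow to identify computation that no two tasks can share.

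## 1 Introduction

Many learning objectives require each output of a network to ignore part of the input. Next-token prediction must ignore the future, and leave-one-out prediction must ignore the position being predicted. The usual guarantee is a mask, which removes every path from a forbidden input to the output.

Germain et al. [1] used masks to compute all autoregressive conditionals at once. Chen and Duvenaud [2] introduced HollowNet for the leave-one-out pattern. They observed that its bottleneck can be removed with $O(d^2)$ hidden units in dimension $d$, which forfeits the saving, and they sought much smaller networks. In denoising, Batson and Royer [3] run a network once per hidden block, whereas Laine et al. [4] build the blind spot into the architecture. Sun et al. [5] describe the same choice for discrete diffusion: one pass of a general network per position, or one pass of a hollow Transformer. Three-stream designs followed [6, 7]. Li and Guo [8] derive such masks systematically. They represent information flow by a partial order and merge those nodes of different tasks whose down-sets agree.

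A network can also ignore an input through cancellation. It may subtract a token's own term from a pooled sum, or compute a causal convolution by the Fourier transform. Monarch Mixer [9] obtains causality algebraically in order to avoid the cost of masking. This leads to a basic question. *If a small network computes a map with the required independence, does a small masked network compute it too?*

To our knowledge, no lower bound for arbitrary leave-one-out masks was available. The minimality theorem of [8] concerns schemes that reproduce every node of the given tasks, so it does not constrain a different network with the same outputs. Other results concern the causal order. Ewer et al. [10] give an encoder whose outputs on prefixes no ordinary decoder reproduces exactly. Chen, Peng and Wu [11] prove that $L$-layer decoders need $n^{2^{-4L}}$ bits of width for function composition, in a finite-precision model incomparable with ours. A causally masked circuit is also an online algorithm, and online–offline gaps are classical in algebraic complexity [12]. These arguments use the fact that earlier computation cannot see later inputs. Leave-one-out masks have no such cut: gates that each miss a second position may jointly see the whole context.

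This paper uses the down-set viewpoint of [8] to prove lower bounds. A gate whose down-set covers the entire context of a task is *private* to that task, and different tasks have disjoint private gates. We spread a query over all positions of the context. We then find a region in which every other gate is affine in that query, so that the private gates must do all the nonlinear work. This gives the exact price of masking (Theorem 3.1), an explicit nearly quadratic separation (Theorem 4.1), and its average-case form (Theorem 4.2). The same decomposition, with a dimension count, gives a tight bound on the length of masked Transformers (Theorem 4.4).

Several ingredients are borrowed. Spreading a query is a form of secret sharing [13], and our targets resemble the generalized addressing function of Babai et al. [14]. Evaluating many instances for nearly the cost of one goes back to Uhlig [15] and Paul [16]. We also use homogenization of ReLU networks [17], piece counting on lines [18], and layerwise counting of sign patterns [19].

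## 2 Characterization

This section describes a masked network through its reachability order and bounds the number of private gates from below. We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max(t,0)$. All arithmetic is over the reals.

### 2.1 Networks and Their Information Flow

**Definition 2.1 (Task Family).** The input is $x=(x_1,\dots,x_n)$, where each position $x_j\in\mathbb R^c$ has $c$ channels. A *task family* is a list of distinct nonempty *contexts* $S_1,\dots,S_m\subseteq[n]$. It is *intersecting* if every two contexts meet. A map $F=(F_1,\dots,F_m)$ is *admissible* if each $F_i$ depends only on the positions in $S_i$.

The causal family $S_i=[i]$ is intersecting. So is the leave-one-out family $S_i=[n]\setminus\{i\}$ for $n\ge3$, and more generally the family of complements of a partition into at least three blocks.

**Definition 2.2 (Network).** A *ReLU network* is a finite directed acyclic graph of input coordinates and gates, with designated output gates $o_1,\dots,o_m$. An *affine gate* computes an affine function of its predecessors. A *ReLU gate* applies $\sigma$ to such a function. An *extended network* may also contain *smooth gates*, which apply arbitrary $C^1$ functions $\mathbb R^k\to\mathbb R$. The *size* is the number of ReLU gates, and the *depth* is the largest number of ReLU gates on a path.

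Weights, fan-in and skip connections are unrestricted. Softmax attention and layer normalization with a positive stabilizing constant consist of smooth gates, so an extended network uses them for free.

**Definition 2.3 (Masked Network).** Write $v\preceq w$ if there is a directed path, possibly empty, from $v$ to $w$. The *down-set* of $w$ is $\{v:v\preceq w\}$. A network is *masked* if, for every $i$, the down-set of $o_i$ contains no input coordinate from a position outside $S_i$.

Fix either class of networks. Let $s(F)$ be the least size of a network computing $F$, and let $s_{\rm mask}(F)$ be the least size of a masked one. The *price of masking* is the supremum of $s_{\rm mask}(F)/s(F)$ over admissible $F$ with $0<s(F)<\infty$.

**Lemma 2.4 (Replication).** Every admissible $F$ satisfies $s_{\rm mask}(F)\le m\,s(F)$.

*Proof.* Take $m$ copies of a network for $F$. In copy $i$, replace the inputs outside $S_i$ by zero and keep only output $i$. ∎

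### 2.2 Private and Shared Gates

In our examples each position has a distinguished group of channels $z_j\in\mathbb R^r$, called its *share*.

**Definition 2.5 (Private Gate).** Let $Z(v)$ be the set of positions $j$ such that some coordinate of $z_j$ lies in the down-set of $v$. In a masked network, a gate $v\preceq o_i$ is *private* for task $i$ if $Z(v)=S_i$, and *shared* if $Z(v)\subsetneq S_i$. Let $w_i$ be the number of ReLU gates private for task $i$.

**Lemma 2.6 (Decomposition).** In a masked network:

1. No gate is private for two tasks. In particular, the size is at least $\sum_iw_i$.
2. If $v\preceq w\preceq o_i$ and $v$ is private for task $i$, then so is $w$.
3. A shared gate of task $i$ is independent of all shares outside $S_i$ and of at least one share inside $S_i$.

*Proof.* The contexts are distinct, which gives the first claim. The other two follow from $Z(v)\subseteq Z(w)\subseteq S_i$ for $v\preceq w\preceq o_i$. ∎

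The lemma uses only $Z(o_i)\subseteq S_i$. Our size lower bounds therefore hold even if all channels other than the shares are visible to every gate.

### 2.3 Lower Bounds on Private Gates

Call $f$ *homogeneous* if $f(\tau x)=\tau f(x)$ for all $\tau\ge0$. We first remove the smooth gates.

**Lemma 2.7 (Linearization).** Freeze some inputs of an extended network. Suppose that an output agrees, near the origin of the remaining inputs, with a homogeneous function $f$. Then $f$ is computed everywhere by a ReLU network without biases on the same graph, whose ReLU gates are among the original ones.

*Proof.* For each node put
$$v'(x)=\lim_{\tau\downarrow0}\frac{v(\tau x)-v(0)}{\tau}.$$
These limits exist by induction along $\preceq$. A free input is unchanged, and a frozen input becomes zero. At an affine or smooth gate, the chain rule makes $v'$ a fixed linear combination of the limits at the predecessors. If $v=\sigma(p)$, then $v'$ equals $p'$, $0$ or $\sigma(p')$ according as $p(0)$ is positive, negative or zero. At the output the limit is $f(x)$. ∎

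We next find a region in which the shared gates are affine.

**Lemma 2.8 (Localization).** Let $u(z)=\sum_{j\in S}\kappa_jz_j$, with nonzero real numbers $\kappa_j$. Let $\mathcal G$ be a finite set of continuous, homogeneous, piecewise linear functions of $(z,a)\in(\mathbb R^r)^S\times\mathbb R^R$, each independent of at least one $z_j$. We allow $R=0$.

There is an open ball $A\subseteq\mathbb R^R$, whose points have pairwise distinct coordinates, with the following property. For every ball $J\subseteq\mathbb R^r$ there is an affine map $t\mapsto z(t)$ such that $u(z(t))=t$ and every $g\in\mathcal G$ is affine in $(t,a)$ on $J\times A$.

*Proof.* Suppose $g$ is independent of $z_j$. Then $g$ is linear on each cell of a finite arrangement of hyperplanes
$$\langle\alpha,z\rangle+\langle\beta,a\rangle=0,\qquad \alpha_j=0 .$$
Collect these hyperplanes over all $g\in\mathcal G$.

If $\langle\alpha,\cdot\rangle$ vanishes on $\ker u$, then there is $\omega\in\mathbb R^r$ with $\alpha_l=\kappa_l\omega$ for all $l$. A zero block $\alpha_j$ then forces $\alpha=0$. Thus every nonzero $\alpha$ in our collection vanishes only on a proper subspace of $\ker u$. Choose $z^\circ\in\ker u$ outside all these subspaces.

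Choose $A$ to avoid the hyperplanes with $\alpha=0$ and the hyperplanes $a_l=a_{l'}$. Let $\iota$ be a linear right inverse of $u$, and put $z(t)=\lambda z^\circ+\iota(t)$. Since $J\times A$ is bounded, for large $\lambda$ the convex set $\{(z(t),a):t\in J,\ a\in A\}$ also avoids every hyperplane with $\alpha\ne0$. It therefore lies in a single cell. ∎

**Theorem 2.9 (Private Gate Bound).** Consider task $i$ of a masked extended network. Let $u=\sum_{j\in S_i}\kappa_jz_j$ with all $\kappa_j\neq0$, and let $a_1,\dots,a_R$ be input coordinates that are not shares. Freeze all other inputs.

1. Suppose $o_i$ agrees near the origin with $g(u)$, where $g$ is continuous, homogeneous and piecewise linear. Then $w_i\ge s(g)$.
2. Suppose $r=1$ and $o_i$ agrees near the origin with $\sum_{l=1}^R\sigma(u-a_l)$. Then $w_i\ge R$.

By Lemma 2.7, $s(g)$ is the same for both classes of networks.

*Proof.* Apply Lemma 2.7, keeping the labels "private" and "shared" from the original graph. By Lemma 2.6, the shared gates satisfy the hypothesis of Lemma 2.8. On $J\times A$, replace them and the inputs by the corresponding affine functions of $(t,a)$. What remains is a ReLU network of size at most $w_i$ that computes the target on $J\times A$, with $u=t$.

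For the first claim, freeze $a$ at zero before this step, so that $R=0$, and take $J$ centered at the origin. The remaining network computes $g$ near the origin. A second application of Lemma 2.7 gives a network of size at most $w_i$ that computes $g$ everywhere.

For the second claim, take $J$ to contain every coordinate of every point of $A$. Eliminate the affine gates. Each preactivation, and the output, is then an affine function of $(t,a)$ plus a linear combination of earlier ReLU values.

Suppose $w_i<R$. Some nonzero direction $\delta\in\mathbb R^R$ leaves the affine terms of all the preactivations unchanged. By induction every ReLU value is constant along $\delta$, so the output is affine along $\delta$. Now choose $a\in A$, an index $l$ with $\delta_l\ne0$, and $t=a_l$. The coordinates of $a$ are distinct. Hence, for $\tau$ near zero, the target at $(t,a+\tau\delta)$ is $\sigma(-\tau\delta_l)$ plus an affine function of $\tau$. This is not affine, a contradiction. ∎

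## 3 Construction

Section 2 shows that a masked network must repeat certain computations for every task. This section gives two ways for an unrestricted network to share them while remaining admissible on every input.

### 3.1 Sharing by Selection

**Theorem 3.1 (Price of Masking).** For every intersecting family of $m$ contexts and every $c\ge3$, the price of masking is exactly $m$. This holds for ReLU networks and for extended networks.

More precisely, for every continuous, homogeneous, piecewise linear $g:\mathbb R^2\to\mathbb R$, there is an admissible $F$ with
$$s(F)\le s(g)+m(n+7),\qquad s_{\rm mask}(F)\ge m\,s(g).$$

*Proof.* Let position $j$ carry a share $z_j\in\mathbb R^2$ and a scalar $y_j$. For $\gamma\ge0$ put
$$\operatorname{clip}_\gamma(t)=\sigma(t+\gamma)-\sigma(t-\gamma)-\gamma .$$
This truncates $t$ to $[-\gamma,\gamma]$, and we apply it to vectors coordinatewise. Define
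$$\gamma_i=\sigma\Big(1-2\sum_{j\in S_i}|y_j-i|\Big),\qquad
\hat u_i=\operatorname{clip}_{\gamma_i}\Big(\sum_{j\in S_i}z_j\Big),\qquad
F_i=\operatorname{clip}_{\gamma_i}\big(g(\hat u_i)\big).$$
The map $F$ is admissible by its definition.

If $\gamma_i$ and $\gamma_k$ are both positive, a position $j\in S_i\cap S_k$ has $|y_j-i|<1/2$ and $|y_j-k|<1/2$, so $i=k$. Put $U=\sum_k\hat u_k$. When $\gamma_i>0$ we have $U=\hat u_i$, and when $\gamma_i=0$ the clipping returns zero. Therefore
$$F_i=\operatorname{clip}_{\gamma_i}(g(U))$$
on every input, and one evaluation of $g$ serves all tasks. Since $|t|=2\sigma(t)-t$, each task needs at most $n+1+4+2$ further ReLU gates.

For the lower bound, freeze every $y_j$ at $i$. Near $z=0$ we then have $F_i=g(\sum_{j\in S_i}z_j)$. Theorem 2.9 gives $w_i\ge s(g)$. Being private is a property of the graph and does not depend on the frozen values, so Lemma 2.6 lets us sum over $i$.

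Finally, $s(g)$ is unbounded. The function $\sum_{k=1}^K\sigma(t_1-kt_2)$ has $K+1$ pieces on the line $t_2=1$, while a ReLU network of size $s$ has at most $2^s$ pieces on a line. The price is thus at least $m$, and Lemma 2.4 gives equality. ∎

### 3.2 Sharing by Sorting

The map above has at most one nonzero output on each input. The next construction serves all outputs at once. It uses the theorem of Ajtai, Komlós and Szemerédi [20] that $N$ numbers can be sorted by a comparator network of depth $O(\log N)$ with $O(N\log N)$ comparators.

**Lemma 3.2 (Batch Evaluation).** A ReLU network of depth $O(\log n)$, with $O(n\log n)$ gates and edges, computes from $u,a\in\mathbb R^n$ all the sums $\sum_{j=1}^n\sigma(u_i-a_j)$, $i\in[n]$.

*Proof.* For a list $y_1,\dots,y_N$ put $P(t)=\sum_l\sigma(t-y_l)$. It suffices to compute $P(y_k)$ for every $k$. Indeed, we may do this for the list $(u,a)$ and for the list $u$, and subtract the two values at $u_i$.

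First sort the list. A comparator with inputs $\alpha,\beta$ needs the single ReLU gate $\sigma(\alpha-\beta)$. On the sorted list,
$$P(y_{(k)})=(k-1)y_{(k)}-\sum_{l<k}y_{(l)},$$
which affine gates compute with $O(N)$ edges.

Now traverse the comparators in reverse order. At a comparator with inputs $\alpha,\beta$, we already have $P_-=P(\min(\alpha,\beta))$ and $P_+=P(\max(\alpha,\beta))$. Since $P$ is nondecreasing and $N$-Lipschitz,
$$P(\alpha)=P_-+\min\{P_+-P_-,\ N\sigma(\alpha-\beta)\},\qquad P(\beta)=P_-+P_+-P(\alpha).$$
The minimum is $0$ if $\alpha\le\beta$ and is $P_+-P_-$ otherwise. It costs one more ReLU gate. At the end of the traversal, each $P(y_k)$ is available at its original index. ∎

## 4 Case Studies

This section treats hollow networks under exact computation (Section 4.1), hollow networks under average error (Section 4.2), and Transformers with arbitrary masks (Section 4.3). Throughout, $n\ge3$.

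### 4.1 Hollow Networks

#### 4.1.1 Definition of the Target

Take the leave-one-out family, with two scalar channels $(z_j,a_j)$ per position. For $\varphi:\mathbb R\to\mathbb R$, define
$$u_i=\sum_{j=1}^n(j-i)z_j,\qquad H_i^\varphi=\sum_{j\ne i}\varphi(u_i-a_j).$$
The coefficient of $z_i$ in $u_i$ is zero, so $H^\varphi$ is admissible. We use $\varphi=\sigma$ and the triangular kernel
$$\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1).$$

#### 4.1.2 The Exact Cost

**Theorem 4.1 (Explicit Separation).** Both $H^\sigma$ and $H^\Lambda$ are computed by ReLU networks of depth $O(\log n)$ with $O(n\log n)$ gates and edges. In both classes of networks,
$$s_{\rm mask}(H^\sigma)=n(n-1).$$

*Proof.* Compute all the $u_i$ from the two sums $\sum_jjz_j$ and $\sum_jz_j$. Apply Lemma 3.2 and subtract $\sigma(u_i-a_i)$ from output $i$. This gives $H^\sigma$, and three shifted copies give $H^\Lambda$.

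The defining formula for $H^\sigma$ is a masked network of size $n(n-1)$. Conversely, Theorem 2.9 with $\kappa_j=j-i$ and $R=n-1$ gives $w_i\ge n-1$ for each $i$. Lemma 2.6 completes the proof. ∎

A HollowNet [2] on $\mathbb R^d$ computes component $k$ by applying a separate network to $x_k$ and to features that have no path from $x_k$. Take $d=2n$, and consider the vector field with component $H_i^\sigma$ at $z_i$ and component zero at $a_i$. We may feed zero in place of $z_i$ to the final network of its component without changing the result. The remark after Lemma 2.6 then applies. Every HollowNet for this field has at least $d^2/4-d/2$ ReLU units, although an unrestricted network needs only $O(d\log d)$. The quadratic cost noted in [2] is therefore necessary in general, however the features are computed.

### 4.2 Hollow Networks on Average

#### 4.2.1 Definition of the Distribution

Let $e_1,\dots,e_n$ be the standard basis. Let $E$ be the $n\times(n-2)$ matrix with columns $e_l-2e_{l+1}+e_{l+2}$, and let $\zeta=e_2-e_1$. For every $i$, the form $u_i$ vanishes on the columns of $E$ and equals $1$ on $\zeta$.

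Given an integer $L\ge1$, put $M=n^{2L+8}$. Draw $\xi\in[M]^{n-2}$, $t\in[n]$ and $\varepsilon\in\{-1,1\}^n$ uniformly and independently, and set
$$z=E\xi+t\zeta,\qquad a_j=\varepsilon_j\,j .$$
Call this distribution $\mathcal D_L$. Its inputs are integers of $O(L\log n)$ bits. Since $u_i=t$, the label $H_i^\Lambda$ is $1$ when $t\ne i$ and $\varepsilon_t=1$, and is $0$ otherwise.

#### 4.2.2 The Accuracy Bound

The *accuracy* of a network is the probability that $\mathbf 1[o_i>1/2]=H_i^\Lambda$, for an input from $\mathcal D_L$ and a uniform $i\in[n]$.

**Theorem 4.2 (Average-Case Separation).** A masked ReLU network of size $s$ and depth at most $L$ has accuracy at most
$$\frac12+\frac5n+\frac{\sqrt{3(L+1)(s+n)\ln n}}{n}.$$

*Proof.* We may assume $s<n^2$, since otherwise the bound exceeds one. Fix a task $i$.

**(1) The shared gates are usually affine in $t$.** Fix $a$ and $j\ne i$. The integer vector $b=(j-i)\zeta-e_j+e_i$ satisfies
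$$\sum_pb_p=\sum_pp\,b_p=0,\qquad \|b\|_1\le2n .$$
Dividing the polynomial $\sum_pb_pX^p$ by $(1-X)^2$ shows that $b=E\eta$, where $\eta_l=\sum_{p\le l}(l-p+1)b_p$. Thus $\eta$ is an integer vector with $\|\eta\|_1\le2n^3$. A gate that is independent of $z_i$ and $z_j$ has the same value at the two points
$$z=E\xi+t\zeta\qquad\text{and}\qquad z=E\Big(\xi+\frac{t}{j-i}\,\eta\Big).\tag{1}$$

Call $\xi\in\mathbb Z^{n-2}$ *bad for $j$* if some gate fails to be affine in $\tau\in[-n,n]$ along $z=E(\xi+\tau\eta)$. Group the ReLU gates into layers by their depth. On an interval where the earlier layers are affine, each gate of the next layer adds at most one breakpoint. Hence the whole line $\tau\in\mathbb R$ splits into at most $(s+1)^L\le n^{2L}$ intervals on which all gates are affine.

Put $T=n^{2L+3}$. For each $\xi$, at most $2n\cdot n^{2L}$ of the points $\xi+k\eta$, $0\le k<T$, are bad for $j$, because each breakpoint affects at most $2n$ values of $k$. The laws of $\xi$ and $\xi+k\eta$ have total variation distance at most $k\|\eta\|_1/M$. Averaging over $k$ gives
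$$\Pr[\xi\text{ is bad for }j]\le\frac{2n^{2L+1}}{T}+\frac{2n^3T}{M}=\frac4{n^2}.$$

Each shared gate of task $i$ is independent of $z_i$ and of some $z_j$ with $j\ne i$. By (1) and a union bound over $j$, with probability at least $1-4/n$ over $(\xi,a)$ all shared gates are affine in $t\in[0,n]$. Call such a pair $(\xi,a)$ *good*.

**(2) Good pairs give few prediction strings.** Write $w=w_i$ and eliminate the private affine gates. For a good pair, each private ReLU preactivation, and the output, has the form
$$\alpha_k+\beta_kt+(\text{a fixed linear combination of earlier private ReLU values}).$$
Only the vector $\theta=(\alpha_k,\beta_k)_k\in\mathbb R^{2w+2}$ depends on $(\xi,a)$. Let $\mathcal K\subseteq\{0,1\}^n$ be the set of prediction strings, indexed by $t\in[n]$, obtained as $\theta$ varies.

Recall that $h$ affine functions on $\mathbb R^D$ have at most $\sum_{k\le D}\binom hk\le(h+1)^D$ patterns of positive and nonpositive values. Once the activation patterns of the earlier layers are fixed at all $t\in[n]$, the preactivations of the next layer are at most $nw$ affine functions of $\theta$. The final comparisons with $1/2$ involve $n$ affine functions. At each of these at most $L+1$ steps we have $h+1\le n^3$. Therefore
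$$\ln|\mathcal K|\le6(L+1)(w+1)\ln n .$$

**(3) Few strings cannot predict the labels.** The set $\mathcal K$ does not depend on $\varepsilon$. The fraction of coordinates in which a fixed string agrees with $(\mathbf 1[\varepsilon_t=1])_{t\in[n]}$ has mean $1/2$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1/(4n)$. The expected maximum of this fraction over $\mathcal K$ is consequently at most $1/2+\sqrt{\ln|\mathcal K|/(2n)}$.

Add $4/n$ for the pairs that are not good and $1/n$ for the event $t=i$. The accuracy on task $i$ is at most
$$\frac12+\frac5n+\sqrt{\frac{3(L+1)(w_i+1)\ln n}{n}} .$$
Averaging over $i$, using concavity and $\sum_iw_i\le s$, proves the theorem. ∎

For polylogarithmic $L$, a constant advantage over guessing thus requires $\Omega(n^2/(L\log n))$ neurons. The admissible network of Theorem 4.1 has $O(n\log n)$ neurons and logarithmic depth, and makes no errors on any $\mathcal D_L$.

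### 4.3 Transformers with Arbitrary Masks

Theorem 4.1 already applies to standard softmax Transformers with ReLU feed-forward blocks. A masked one that computes $H^\sigma$ with $N$ tokens, $L$ layers and $d_{\rm ff}$ hidden units per block must have $NLd_{\rm ff}\ge n(n-1)$. We now show that quadratic cost remains when the feed-forward maps are free.

#### 4.3.1 Definition of the Model

**Definition 4.3 (Transformer).** A Transformer has $N$ tokens, $L\ge1$ layers and states in $\mathbb R^d$. Each initial state is a function of at most one data position, so positions may be repeated and blank tokens are allowed. Each layer has its own mask and softmax heads whose dimensions sum to at most $d$. A head with query $q$ returns
$$\frac{\sum_pe^{\langle q,k_p\rangle}v_p}{\sum_pe^{\langle q,k_p\rangle}},$$
where $p$ ranges over the tokens allowed by the mask. It returns zero if there are none.

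Queries, keys and values are functions of a token's state. The new state is a function of the old state and the head outputs. These functions and the embeddings are extended networks of any size, and may differ between tokens and layers. Each output is a designated coordinate of a final state.

The information-flow graph has one vertex for each token at each layer $0,\dots,L$, with edges given by the masks and residual connections. Definitions 2.3 and 2.5 and Lemma 2.6 apply to this graph, with each initial vertex attached to the position it reads. The *architecture* consists of this graph, the masks, the dimensions, and the placement of inputs and outputs.

#### 4.3.2 The Length Bound

**Theorem 4.4 (Length of Masked Transformers).** For every intersecting family with all $|S_i|\ge2$, there is an admissible map $F$, with three channels per position, such that:

1. A Transformer with $n+m$ tokens, three layers and width three computes $F$. For the leave-one-out family, $n$ tokens with full attention suffice.
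2. Every masked Transformer computing $F$ satisfies $NLd\ge\frac14\sum_i|S_i|$.

*Proof.* Let $x_j=(y_j,z_j,a_j)$. For polynomials $\phi_1,\dots,\phi_n$ to be chosen, define
$$\gamma_i=\sigma\Big(1-4\sum_{j\in S_i}(y_j-i)^2\Big),\qquad
\hat u_i=\gamma_i\sum_{j\in S_i}z_j,\qquad
F_i=\gamma_i\sum_{j\in S_i}a_j\phi_j(\hat u_i).$$
This map is admissible. As in Theorem 3.1, at most one $\gamma_i$ is positive. We may therefore replace $\hat u_i$ by $U=\sum_k\hat u_k$ in the formula for $F_i$.

**(1) The small Transformer.** Use one token per position and one per task, with uniform attention. In the first layer, task token $i$ averages $(y_j,y_j^2,z_j)$ over $S_i$ and computes $\gamma_i$ and $\hat u_i$. In the second, position token $j$ averages the $\hat u_i$ and computes $a_j\phi_j(U)$. In the third, task token $i$ averages these values over $S_i$ and multiplies by $|S_i|\gamma_i$. For the leave-one-out family, token $i$ can play both roles, by attending to all tokens and subtracting its own term in the first and third layers.

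**(2) A table of gradients.** Only finitely many masked architectures have $4NLd<\sum_i|S_i|$. Fix one. Its initial vertices are never private, because $|S_i|\ge2$. By Lemma 2.6, some task $i$ has a number $w$ of private vertices with $4dw<|S_i|$. Write $S=S_i$, freeze all $y_j$ at $i$, and let the shares range over the grid
$$\Gamma=\prod_{j\in S}\{0,\ Q^{j-1},\ \dots,\ (Q-1)Q^{j-1}\},$$
where the integer $Q$ will be chosen below. The sums $u(z)=\sum_{j\in S}z_j$ are distinct integers in $[0,Q^n)$. With $a=(a_j)_{j\in S}$, we have
$$\nabla_aF_i=(\phi_j(u(z)))_{j\in S}\tag{2}$$
for every $a$. These gradients form a table of $|S|Q^{|S|}$ numbers.

Suppose some choice of token-wise maps makes the architecture compute $F$. There is a nonempty open set of values of $a$ on which, for each $z\in\Gamma$, every ReLU gate is either always active or always inactive. To find it, go through the finitely many pairs of a gate and a grid point. Whenever the preactivation is positive somewhere in the current open set, shrink the set to where it is positive. Fix $a$ in the final set. The ordinary chain rule applies there.

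**(3) The table has few parameters.** Suppose first that the output vertex is private. By Lemma 2.6, each path from an input to it enters the private vertices exactly once. It enters either through a key or value of a shared vertex, or through the token's own previous state.

Consider a head at a private vertex, with query $q$, softmax denominator $D$ and output $o$. Let $\nu$ be the derivative of the final output with respect to $o$, divided by $D$, and let $\beta=\langle\nu,o\rangle$. The paths entering through the keys and values of this head contribute
$$\sum_{p\text{ shared}}e^{\langle q,k_p\rangle}\Big(\nu^\top\nabla_av_p+(\langle\nu,v_p\rangle-\beta)\,q^\top\nabla_ak_p\Big)\tag{3}$$
to the gradient. If the token's previous state $h$ is shared, the paths entering through its queries and state update contribute $b^\top\nabla_ah$ for some $b\in\mathbb R^d$.

At each grid point, a private vertex thus contributes at most $4d$ parameters: the vector $b$, and $q,\nu,\beta$ for each head. The remaining quantities are the keys and values of shared vertices, their gradients, and the gradients of shared states. They form a list of $C$ numbers, where $C$ depends only on the architecture and the task. Each is independent of some share in $S$, so its values on all of $\Gamma$ are specified by $Q^{|S|-1}$ numbers. If the output vertex is shared, its gradient is already in this list.

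By (3), the table lies in the image of a smooth map of at most
$$4dw\,Q^{|S|}+C\,Q^{|S|-1}$$
real parameters. This map does not depend on the token-wise maps. For $Q>C$ the number of parameters is less than $|S|Q^{|S|}$, so the image has Lebesgue measure zero.

**(4) Choice of the polynomials.** Choose $Q$ larger than all of the finitely many constants $C$. By (2), each table consists of distinct coordinates of the vector $(\phi_j(t))_{j\in[n],\,0\le t<Q^n}$. Each architecture can therefore realize only a null set of such vectors. Choose a vector outside the finite union of these null sets, and obtain the $\phi_j$ by interpolation. ∎

For leave-one-out prediction the bound reads $NLd\ge n(n-1)/4$. Running $n$ copies of the small Transformer gives $NLd=9n^2$, so the order is tight. Designs with $O(n)$ tokens, including hollow Transformers [5, 6, 7] and Butterfly Attention [8], need $Ld=\Omega(n)$ on this map. Taking the contexts $[2],\dots,[n]$ gives a quadratic bound for causal prediction as well, whatever extra streams or blank tokens are used.

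### 4.4 Section Summary

All three lower bounds follow the same procedure:

1. Spread a query over every position of the context.
2. Divide the down-set of each output into shared and private parts.
3. Show that the shared part is affine in the query, or has too few parameters to depend freely on it.
4. Bound the private part from below, and add the bounds over the tasks.

## 5 Conclusion

We have determined the worst-case cost of enforcing independence by masks. For causal, leave-one-out and all other intersecting families, the price in ReLU gates equals the number of tasks. One copy of the network per task is thus optimal in the worst case. For leave-one-out prediction, a nearly quadratic gap occurs for an explicit map and survives constant average error. A quadratic gap also occurs in the length of Transformers.

These results concern real arithmetic and masks that are fixed before the input is seen. The average-case bound is for ReLU networks, and its input range grows with the permitted depth. The Transformer bounds concern exact computation, and the polynomials in Theorem 4.4 are not explicit.

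Two questions remain for future work:

1. Does a polynomial gap hold for Transformers with arbitrary leave-one-out masks at finite precision and constant error? Attention can perform the lookup of Section 4.2 directly, so a different target would be needed.
2. What is the price of masking when contexts may be disjoint? The bounds of Section 2 still apply, but selection does not. For pairwise disjoint contexts this is a direct-sum problem for ReLU networks.
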